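\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tQ}{\tilde{Q}}
\newcommand{\hQ}{\hat{Q}}
\newcommand{\hV}{\hat{V}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\algname}{\texttt{AQ-UCB}}

\title{A Short Proof of the Regret Bound for\\ Q-Learning with Aggregated States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Dong, Van Roy and Zhou that optimistic Q-learning with $M$ aggregate states of error $\epsilon$ has regret $\tilde{\mathcal O}(\sqrt{H^5MK}+\epsilon HK)$ over $K$ episodes of horizon $H$. The usual expansion and regrouping of past updates is replaced by a one-line identity for a potential function, and the resulting constants are smaller than the original ones. The theorem concerns the recursion that those authors analyze. Their pseudocode differs from it in one symbol, and we show that the bound is false if the pseudocode is taken literally.
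\end{abstract}

\section{Introduction}

State aggregation lets a reinforcement learning agent store one value for a whole group of state-action pairs. Dong, Van Roy and Zhou \cite{dong} showed that if optimal values vary by at most $\epsilon$ within each group, then an optimistic form of Q-learning has regret $\tilde{\mathcal O}(\sqrt{H^5MK}+\epsilon HK)$, however large the environment is. This paper gives a simpler proof of that result, with the same stepsizes, bonuses and confidence level.

The closest earlier argument is the tabular analysis of Jin et al.\ \cite{jin}, which \cite{dong} adapts. It writes each estimate as a sum of past targets with weights $\alpha_n^j=\alpha_j\prod_{i=j+1}^n(1-\alpha_i)$, where $\alpha_i$ is the stepsize, and proves a three-part lemma about these weights. It then bounds every estimation error from both sides, sums the upper bounds, regroups the resulting double sum, and applies the series identity $\sum_{n\geq j}\alpha_n^j=1+1/H$. Finally, it couples the outcome to a recursion for the value of the current policy. The later analyses of these stepsizes that we know of rest on the same expansion (see, e.g., \cite{yang,zhang,khodadadian}).

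We keep the optimism half of that argument, in a shortened form, and its count of the bonuses. The rest is replaced by one observation. If a number $D$ is updated to $D'$ by moving it toward a target $y$ with stepsize $(H+1)/(H+n)$, then
\begin{equation}
\label{eq:key}
\Big(1+\frac{n}{H}\Big)D'-\Big(1+\frac{n-1}{H}\Big)D=\Big(1+\frac1H\Big)y-D.
\end{equation}
So the current error equals $1+1/H$ times the \emph{current} target, up to a difference that telescopes. We need no upper confidence bound on individual errors, no estimate of weighted sums of bonuses, no regrouping, no infinite series, and no recursion for policy values.

Charging the cost of learning to the total decrease of optimistic estimates is an old idea. It is used by Koenig and Simmons \cite{koenig} in deterministic environments and by Efroni et al.\ \cite{efroni} for model-based algorithms. In those works the estimates are monotone. Here they are noisy and move by shrinking steps, which is why \eqref{eq:key} weights them by visit counts. We also use the standard expression of regret as an expected sum of action gaps, which was applied to Q-learning by Yang et al.\ \cite{yang}.

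\section{Problem Formulation}

The setting is that of \cite{dong}. An episodic Markov decision process (MDP) has finite state and action spaces $\mathcal S$ and $\mathcal A$, horizon $H$, and a fixed initial state $s_1$. Taking action $a$ in state $s$ at stage $h\in[H]=\{1,\dots,H\}$ yields a reward $R_h(s,a)\in[0,1]$ and a next state drawn from $\mathrm P_h^{s,a}$. We write $V_1^\pi(s_1)$ for the expected total reward of a policy $\pi$. The optimal value functions satisfy $V^*_{H+1}=0$ and
\[
Q_h^*(s,a)=R_h(s,a)+\E_{s'\sim \mathrm P_h^{s,a}}\big[V_{h+1}^*(s')\big],\qquad
V_h^*(s)=\max_{a}Q_h^*(s,a),
\]
so both take values in $[0,H-h+1]$. An agent that follows policies $\pi_1,\dots,\pi_K$ incurs
\[
\regret(K)=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi_k}(s_1)\big).
\]

\begin{definition}
Maps $\phi_h:\mathcal S\times\mathcal A\to[M]$, $h\in[H]$, form an $\epsilon$-error aggregation if $\phi_h(s,a)=\phi_h(s',a')$ implies $|Q_h^*(s,a)-Q_h^*(s',a')|\leq\epsilon$.
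\end{definition}

\section{Algorithm}
\label{sec:alg}

For each stage $h$ and aggregate state $m$, the algorithm \algname\ keeps a count $N_h(m)$ and an uncapped estimate $\tQ_h(m)$. A superscript $k$ marks the values used to generate trajectory $k$. Initially $N_h^0=0$ and $\tQ_h^0=H$. The capped estimates are
\[
\hQ_h^k(m)=\min\{\tQ_h^k(m),H\},\qquad
\hV_h^k(s)=\max_a\hQ_h^k(\phi_h(s,a)),\qquad \hV_{H+1}^k=0.
\]
Episode $0$ uses random actions. Episode $k\in[K]$ uses a policy $\pi_k$ that is greedy for $\hQ^k$, with ties broken arbitrarily. Since $\hQ^0$ is constant, the actions of episode $0$ are greedy as well.

After observing the trajectory $(s_h^k,a_h^k,r_h^k)_{h\in[H]}$, the algorithm changes one entry at each stage. With $m=\phi_h(s_h^k,a_h^k)$ and $n=N_h^k(m)+1$, it sets $N_h^{k+1}(m)=n$ and
\begin{equation}
\label{eq:update}
\tQ_h^{k+1}(m)=(1-\alpha_n)\,\tQ_h^k(m)+\alpha_n\Big[r_h^k+\hV_{h+1}^k(s_{h+1}^k)+\frac{\beta_n}{\sqrt n}\Big],
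\qquad \alpha_n=\frac{H+1}{H+n}.
\end{equation}

This is the recursion analyzed in \cite{dong}: the formula for $\tQ$ on which that proof is built (Sections 5.1 and A.1 there) is \eqref{eq:update} unrolled. The update in \cite{jin} likewise carries the uncapped estimate forward. However, Line 11 of the pseudocode in \cite{dong} has $(1-\alpha_n)\hQ_h(m)$ in place of $(1-\alpha_n)\tQ_h(m)$. Proposition \ref{prop:literal} below shows that this has to be read as a misprint.

\section{Main Results}

\begin{theorem}
\label{thm:main}
Let $\{\phi_h\}$ be an $\epsilon$-error aggregation and let $\delta\in(0,1)$. Run \algname\ with
\[
\beta_n=b+\epsilon\sqrt n,\qquad b=2H^{3/2}\sqrt{\log(HK/\delta)}.
\]
Then, with probability at least $1-\delta$,
\[
\regret(K)\leq 20\sqrt{H^5MK\log\frac{2HK}{\delta}}+3H^2M+4\epsilon HK.
\]
\end{theorem}

This implies Theorem 1 of \cite{dong}, which has the same hypotheses and the larger bound
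\[
24\sqrt{H^5MK\log\frac{3HK}{\delta}}+12\sqrt{2H^3K\log\frac3\delta}+3H^2M+6\epsilon HK.
\]
Our proof also applies verbatim to random rewards in $[0,1]$ with conditional mean $R_h(s,a)$.

The next statement serves only to justify our reading of the algorithm. It is proved in the appendix and plays no part in the proof of Theorem \ref{thm:main}.

\begin{proposition}
\label{prop:literal}
Replace $\tQ_h^k(m)$ by $\hQ_h^k(m)$ on the right of \eqref{eq:update}, break ties toward the lowest-numbered action, and take $\beta_n$ as above with $\delta=1/10$ and $\epsilon=0$. For every large $K$, there is an MDP with $H=2$ and a $0$-error aggregation with $M=3$ such that $\regret(K)\geq K^{3/4}-1$ with probability greater than $1/5$.
\end{proposition}

\section{Proof of Theorem \ref{thm:main}}

Since $\regret(K)\leq HK$, we may assume that $K>3HM$. The only outside result we use is the Azuma--Hoeffding inequality \cite[Lemma A.7]{cbl}: if $Y_1,\dots,Y_n$ are martingale differences and each $Y_j$ lies, given the past, in an interval of deterministic length $c_j$, then
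\[
\PP\Big(\sum_j Y_j< -x\Big)\leq\exp\Big(-2x^2\Big/\sum_j c_j^2\Big)\qquad\text{for all }x>0.
\]

Let $q_h(m)$ be the largest value of $Q_h^*$ on $\phi_h^{-1}(m)$, or $0$ if that set is empty. We track the error
\[
D_h^k(m)=\tQ_h^k(m)-q_h(m).
\]
To stage $h$ of episode $k\in\{0,\dots,K\}$, with $m=\phi_h(s_h^k,a_h^k)$, we attach the following quantities:
\begin{itemize}
\item $n_h^k=N_h^k(m)+1$, the number of this visit to $m$;
\item $g_h^k=V_h^*(s_h^k)-Q_h^*(s_h^k,a_h^k)\in[0,H]$, the action gap;
\item $\eta_h^k=q_h(m)-Q_h^*(s_h^k,a_h^k)\in[0,\epsilon]$, the aggregation error;
\item $\chi_h^k=\hV_h^k(s_h^k)-V_h^*(s_h^k)$, the on-policy error, with $\chi_{H+1}^k=0$;
\item $\xi_h^k=r_h^k+V_{h+1}^*(s_{h+1}^k)-Q_h^*(s_h^k,a_h^k)$, the noise. Given the history through $a_h^k$, it has mean zero and lies in an interval of length $H$.
\end{itemize}
Subtracting $q_h(m)$ from \eqref{eq:update} gives, with $n=n_h^k$,
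\begin{equation}
\label{eq:error}
D_h^{k+1}(m)=(1-\alpha_n)D_h^k(m)+\alpha_n y_h^k,\qquad
y_h^k=\chi_{h+1}^k+\xi_h^k+\frac{b}{\sqrt n}+\epsilon-\eta_h^k.
\end{equation}

\subsection{Optimism}

\begin{lemma}
\label{lem:optimism}
With probability at least $1-\delta/2$, all $D_h^k(m)$ with $k\leq K+1$ and all $\chi_h^k$ with $k\leq K$ are nonnegative.
\end{lemma}

\begin{proof}
Fix $(h,m)$. Let $\zeta_j$ be the noise at the $j$-th visit to $m$ at stage $h$, or $0$ if there is no such visit. A visit is identified before its noise is drawn, so the $\zeta_j$ are martingale differences. Define $W_n=W_n(h,m)$ by
\[
W_0=0,\qquad W_n=(1-\alpha_n)W_{n-1}+\alpha_n\zeta_n.
\]
We have $\alpha_1=1$ and $(1-\alpha_n)\alpha_{n-1}=\frac{n-1}{H+n-1}\alpha_n\leq\alpha_n$. By induction, $W_n$ is a convex combination of $\zeta_1,\dots,\zeta_n$ with deterministic coefficients at most $\alpha_n$. Their squares therefore sum to at most $\alpha_n\leq2H/n$, and
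\[
\PP\big(W_n<-b/\sqrt n\big)\leq\exp(-b^2/H^3)=\big(\delta/(HK)\big)^4.
\]
There are $HM(K+1)\leq K^2$ triples $(h,m,n)$ with $n\in[K+1]$. Hence, with probability at least $1-\delta/2$, we have $W_n+b/\sqrt n\geq0$ for all of them.

On this event, we show by induction on $k$ that
\begin{equation}
\label{eq:induction}
D_h^k(m)\geq W_n(h,m)+b/\sqrt n\qquad\text{whenever } n=N_h^k(m)\geq1.
\end{equation}
This is vacuous for $k=0$. Suppose it holds for $k$. Unvisited entries have $D_h^k(m)=H-q_h(m)\geq0$, so $D^k\geq0$ everywhere. As $q_h\leq H$, it follows that $\hQ_h^k\geq q_h$, so $\hV_h^k\geq V_h^*$ and $\chi_h^k\geq0$ for every $h$. Thus $y_h^k\geq\zeta_n+b/\sqrt n$ in \eqref{eq:error}, and each updated entry satisfies
\[
D_h^{k+1}(m)\geq(1-\alpha_n)\Big(W_{n-1}+\frac b{\sqrt n}\Big)+\alpha_n\Big(\zeta_n+\frac b{\sqrt n}\Big)=W_n+\frac b{\sqrt n}.
\]
Here we used $b/\sqrt{n-1}\geq b/\sqrt n$ if $n\geq2$, and $\alpha_1=1$ if $n=1$. This proves \eqref{eq:induction}, and with it the lemma.
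\end{proof}

\subsection{Upper Bound for On-Policy Errors}

Put $\rho=1+1/H$, and define the potential
\[
\Psi_h^k=\sum_{m=1}^M\Big(1+\frac{N_h^k(m)}{H}\Big)D_h^k(m).
\]

\begin{lemma}
\label{lem:potential}
On every sample path, for all $h\in[H]$ and $0\leq k\leq K$,
\[
g_h^k+\chi_h^k\leq\rho\Big(\chi_{h+1}^k+\xi_h^k+\frac{b}{\sqrt{n_h^k}}+\epsilon\Big)+\Psi_h^k-\Psi_h^{k+1}.
\]
\end{lemma}

\begin{proof}
Let $m=\phi_h(s_h^k,a_h^k)$ and $n=n_h^k$. By \eqref{eq:error}, $(H+n)D_h^{k+1}(m)=(n-1)D_h^k(m)+(H+1)y_h^k$. Only the $m$-th term of the potential changes, so
\[
\Psi_h^{k+1}-\Psi_h^k=\rho\,y_h^k-D_h^k(m),
\]
which is \eqref{eq:key}. Since $a_h^k$ is greedy and $\hQ\leq\tQ$,
\[
g_h^k+\chi_h^k=\hQ_h^k(m)-Q_h^*(s_h^k,a_h^k)\leq D_h^k(m)+\eta_h^k
\leq\rho\,(y_h^k+\eta_h^k)+\Psi_h^k-\Psi_h^{k+1}.\qedhere
\]
\end{proof}

\subsection{Concluding the Proof}

Let $X_k=\sum_{h=1}^H(g_h^k-\rho^h\xi_h^k)$. Multiply the inequality of Lemma \ref{lem:potential} by $\rho^{h-1}$ and sum over $h$ and $k$. The on-policy errors telescope in $h$, and the potentials telescope in $k$. Using $g_h^k\geq0$ and $1\leq\rho^{h-1}\leq\rho^h\leq3$, we obtain
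\[
\sum_{k=0}^K(X_k+\chi_1^k)\leq3\sum_{h=1}^H\sum_{k=0}^K\Big(\frac b{\sqrt{n_h^k}}+\epsilon\Big)+\sum_{h=1}^H\rho^{h-1}\big(\Psi_h^0-\Psi_h^{K+1}\big).
\]
We have $\Psi_h^0\leq HM$, and by the Cauchy--Schwarz inequality,
\[
\sum_{k=0}^K\frac1{\sqrt{n_h^k}}\leq\sum_{m=1}^M2\sqrt{N_h^{K+1}(m)}\leq2\sqrt{M(K+1)}.
\]
On the event of Lemma \ref{lem:optimism} we also have $\chi_1^k\geq0$ and $\Psi_h^{K+1}\geq0$, so
\begin{equation}
\label{eq:sum}
\sum_{k=0}^KX_k\leq6bH\sqrt{M(K+1)}+3\epsilon H(K+1)+3H^2M.
\end{equation}

It remains to compare this sum with the regret. Let $\E_k$ denote expectation given everything that precedes trajectory $k$, including the choice of $\pi_k$ when $k\geq1$. The noise terms have mean zero, so their coefficients do not affect $\E_kX_k$. In particular $\E_0X_0\geq0$. For $k\geq1$, the identity $g_h^k-\xi_h^k=V_h^*(s_h^k)-V_{h+1}^*(s_{h+1}^k)-r_h^k$ gives
\[
\E_kX_k=\E_k\sum_{h=1}^H(g_h^k-\xi_h^k)=V_1^*(s_1)-V_1^{\pi_k}(s_1).
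\]
Since $X_k\in[-3H^2,4H^2]$, the Azuma--Hoeffding inequality shows that, with probability at least $1-\delta/2$,
\begin{equation}
\label{eq:azuma}
\regret(K)\leq\sum_{k=0}^K\E_kX_k\leq\sum_{k=0}^KX_k+7H^2\sqrt{\frac{K+1}{2}\log\frac2\delta}.
\end{equation}
Both \eqref{eq:sum} and \eqref{eq:azuma} hold with probability at least $1-\delta$. As $K+1\leq4K/3$, they yield
\[
\regret(K)\leq14\sqrt{H^5MK\log\frac{HK}\delta}+6\sqrt{H^4K\log\frac2\delta}+3H^2M+4\epsilon HK,
\]
which implies Theorem \ref{thm:main}.\qed

\begin{thebibliography}{9}

\bibitem{cbl}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}.
Cambridge University Press, 2006.

\bibitem{dong}
S.~Dong, B.~Van Roy, and Z.~Zhou.
Provably efficient reinforcement learning with aggregated states.
arXiv:1912.06366, 2019.

\bibitem{efroni}
Y.~Efroni, N.~Merlis, M.~Ghavamzadeh, and S.~Mannor.
Tight regret bounds for model-based reinforcement learning with greedy policies.
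In \emph{NeurIPS}, 2019. arXiv:1905.11527.

\bibitem{jin}
C.~Jin, Z.~Allen-Zhu, S.~Bubeck, and M.~I. Jordan.
Is Q-learning provably efficient?
In \emph{NeurIPS}, 2018. arXiv:1807.03765.

\bibitem{khodadadian}
S.~Khodadadian and M.~Moharrami.
Tail distribution of regret in optimistic reinforcement learning.
arXiv:2511.18247, 2025.

\bibitem{koenig}
S.~Koenig and R.~G. Simmons.
Complexity analysis of real-time reinforcement learning.
In \emph{AAAI}, 1993.

\bibitem{yang}
K.~Yang, L.~F. Yang, and S.~S. Du.
Q-learning with logarithmic regret.
In \emph{AISTATS}, 2021. arXiv:2006.09118.

\bibitem{zhang}
H.~Zhang, Z.~Zheng, and L.~Xue.
Q-learning with fine-grained gap-dependent regret.
arXiv:2510.06647, 2025.

\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{prop:literal}}

Feeding the capped estimate back into the update discards the accumulated bonus. In the following example, one unlucky transition then rules out the optimal action permanently.

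Let $p=K^{-1/4}\leq1/2$. There are two states, \emph{good} and \emph{bad}, and three actions. At stage $2$, the reward is $1$ in the good state and $0$ in the bad state, and pairs are aggregated by state. At stage $1$, the state is irrelevant, pairs are aggregated by action, and the actions behave as follows.
\begin{center}
\begin{tabular}{cccc}
action & reward & probability of moving to the bad state & $Q_1^*$\\ \hline
$1$ & $1$ & $1$ & $1$\\
$2$ & $1$ & $p$ & $2-p$\\
$3$ & $1-2p$ & $0$ & $2-2p$
\end{tabular}
\end{center}
This aggregation has error $0$. We have $\alpha_n=3/(n+2)$ and $b^2=32\log(20K)$. The estimate of the good state is always at least $1$, so the estimate of action $3$ is always at least $2-2p$.

After $n$ visits, the estimate of the bad state is
\[
u_n=\min\big\{2,\ (1-\alpha_n)u_{n-1}+\alpha_nb/\sqrt n\big\},\qquad u_0=2.
\]
Induction gives $\min\{2,b/\sqrt n\}\leq u_n\leq2b/\sqrt n$ for $n\geq1$, where the upper bound uses $2\sqrt{n(n-1)}+3\leq2(n+2)$. The lower bound implies that $u_n$ is nonincreasing.

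By the tie-breaking rule, action $2$ can be chosen in an episode $k\geq1$ only after the estimate of action $1$ has fallen below $2$. Suppose this first happens at the $n$-th update of action $1$, and put $x=b/\sqrt n$. The target of that update is below $2$, so the estimate of the bad state is below $1-x$. By the end of that episode, the bad state has been visited at least $n$ times. From then on, its estimate is at most $\min\{1-x,2x\}\leq2/3$.

Draw the outcomes of successive uses of action $2$ in advance, and let $T$ be the index of the first bad one. Then $T$ is geometric with parameter $p$. Since $pb^2\to0$, the event
\[
36b^2\leq T<\frac1{4p}-2
\]
has probability tending to $1-e^{-1/4}>1/5$ as $K\to\infty$. Suppose that it occurs and that action $2$ is used a $T$-th time. All earlier targets of this action were at least $2$, so its estimate is still $2$. The new target is at most $1+2/3+1/6$, so the estimate falls to at most
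\[
2-\frac{\alpha_T}{6}=2-\frac1{2(T+2)}<2-2p.
\]
It stays below the estimate of action $3$ forever, so action $2$ is used at most $T$ times in all. Each episode that begins with another action contributes at least $p$ to the regret. Hence $\regret(K)\geq p(K-T)\geq K^{3/4}-1$.\qed

\end{document}
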